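# Mining Closed Relational Patterns of Bounded Treewidth: The Role of the Key Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed item-sets can be listed with polynomial delay and polynomial memory. This paper asks how much of this survives for relational patterns with existential variables and no bound on their size. Our patterns are conjunctive queries with a fixed number $k\ge2$ of reusable variables, over predicates of bounded arity. Matching is by θ-subsumption, frequency counts interpretations, and a closed pattern is determined by its answers on $a\le k$ key variables. We show that $a$ governs how the run time depends on the number $N$ of frequent closed patterns. For $a=k$ we give a polynomial delay algorithm for every frequency threshold, which defines each pattern by a rule over earlier outputs. For $a=k-1$ and $k\ge3$, labeled graphs can be mined in time $N^{k-1}$ times a polynomial in the input, and this exponent is optimal under the Strong Exponential Time Hypothesis. For $a\le k-2$, no deterministic algorithm runs in time polynomial in $N$ and the input; this needs no complexity assumption. In all cases, polynomial memory is possible only if PSPACE = EXPTIME. The remaining case, $k=2$ and $a=1$, is settled only without a threshold, where we obtain polynomial delay for a bounded number of non-unary predicates.

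## 1 Introduction

Many of the frequent patterns in a database say the same thing about the data. Closed pattern mining reports just one pattern for each distinct set of occurrences. For item-sets, the LCM algorithm (Uno et al., 2004) lists the frequent closed sets in time linear in their number, and it stores none of them. One would like to have both guarantees for relational data, as in the following examples.

- In a collection of molecules, each molecule is a separate interpretation and a pattern is a fragment, such as a long chain with rings attached. We may record only which molecules contain the fragment, or also where a few distinguished nodes of the fragment can be placed.

- A citation network is a single interpretation. The pattern "$x$ is cited by a paper that shares an author with $y$" has two variables whose values we want to see, and others whose values only need to exist.

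We call the distinguished variables the *keys* of the pattern.

Garriga, Khardon and De Raedt (2013) showed that the prospects for a relational LCM depend on the semantics. With multiple interpretations and θ-subsumption (LI-θ) there are no keys. Closures are unique, but they are least general generalizations of possibly exponential size, and the algorithm stores its outputs. With a single interpretation (SI) every variable is in effect a key. LCM then generalizes, but a pattern can have exponentially many substitutions, and a depth bound is needed to make the output finite. In both algorithms the number of recursive calls is linear, while a single call may take exponential time. These authors leave open whether keys can unify the two settings (their Remark 4), and whether there is a natural semantics that is both tractable and compatible with closures.

This paper addresses both questions. We allow patterns of any size, written with $k$ variables that may be quantified repeatedly. These are the conjunctive queries of treewidth at most $k-1$. The cover of a pattern is its exact set of answers on $a\le k$ keys. Covers have polynomial size, closures are unique, and there are finitely many closed patterns. Let $n$ be the input size and $N$ the number of frequent closed patterns. For fixed $k\ge2$ and predicates of bounded arity, we prove the following.

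(1) If $a=k$, the frequent closed patterns can be listed with polynomial delay, on every database and for every threshold (Theorem 9).

(2) If $a=k-1$ and $k\ge3$, time $N^{k-1}\mathrm{poly}(n)$ suffices when the number of predicates of arity at least $k$ is bounded, as it is for labeled graphs. Under the Strong Exponential Time Hypothesis (SETH), time $N^{k-1-\varepsilon}\mathrm{poly}(n)$ does not suffice, even for one network (Theorem 13).

(3) If $a\le k-2$, no deterministic algorithm runs in time $(N+n)^{O(1)}$. This is unconditional (Theorem 16).

(4) For every $a$, the covers can be listed in polynomial memory if and only if PSPACE = EXPTIME (Theorem 17).

Thus, for $k\ge3$, the linear run time of LCM is attainable with $k$ keys and, under SETH, with no fewer. Adding keys enlarges the output, so this does not mean that asking for more is cheaper. It tells us when the work can be proportional to what is reported. The lower bounds hold for every language between ours and the class of all conjunctive queries. In particular, (3) and (4) apply to LI-θ.

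Identifying closed patterns with answer sets of conjunctive queries is standard in Formal Concept Analysis (Kötters, 2013; Ferré & Cellier, 2020), and we do not claim the semantics as new. Our contribution concerns its complexity. Plain saturation solves the case $a=k$ in time quadratic in $N$. Polynomial delay is known for closure operators on accessible set systems of a suitable kind (Boley et al., 2010), and efficient algorithms are known for closed attribute trees (Arimura & Uno, 2005). These methods compute closures in polynomial time. Here that route is blocked, because deciding whether a relation is definable by a query of bounded treewidth is EXPTIME-complete (Barceló & Romero, 2017). Result (4) is essentially a consequence of that kind of hardness. Results (2) and (3) need more, since a hard instance must also have few closed patterns. Under subgraph isomorphism, conditional hardness is known already for trees (Kimelfeld & Kolaitis, 2014; Komoto et al., 2026). SETH bounds on the exponent of the output were recently obtained for minimal transversals, where they match the upper bounds up to a constant factor (Mary, 2026).

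Section 2 defines the problem. Sections 3, 4 and 5 treat $k$ keys, $k-1$ keys and fewer keys, and they can be read in any order. Section 6 summarizes the results and states what remains open.

## 2 Problem Definition and Basic Insights

An *interpretation* is a finite non-empty domain together with a set of facts over it. A database is a list $\mathcal D=(I_1,\dots,I_m)$ of interpretations, and $n$ is the length of its encoding. The arity of predicates is bounded by a constant and may be zero. Their number is not bounded unless we say so. A *labeled graph* has only unary and binary predicates. We write $[k]=\{1,\dots,k\}$. Algorithms are deterministic and run on a RAM, and hidden constants may depend on $k$ and on the arity bound.

### 2.1 Semantics

A *pattern* is a formula built from atoms and $\mathit{true}$ by conjunction and existential quantification. The arguments of atoms are variables; a constant argument can be absorbed into the predicate name. The language $\mathcal L_k$ consists of the patterns that use only the variables $x_1,\dots,x_k$. Its subset $\mathcal L_{k,a}$ consists of those whose free variables are among the keys $x_1,\dots,x_a$. We write $k=\infty$ when any number of variables is allowed.

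After renaming its quantified variables apart, a pattern is an ordinary conjunction of atoms, and it is matched by θ-subsumption. The patterns of $\mathcal L_{k,a}$ correspond to the conjunctions that have a tree decomposition of width at most $k-1$ with all keys in one bag (Kolaitis & Vardi, 2000; Dalmau et al., 2002). The proofs do not use this correspondence.

**Definition 1 (Cover)** For a pattern $C$ with $a$ keys,
$$\mathrm{covers}(C)=\{(i,b)\mid b\in \mathrm{dom}(I_i)^a,\ I_i\models C(b)\}.$$
A set of this form is called a *cover*.

With $a=0$ this is the LI-θ semantics. With $m=1$ and no quantifiers it is the SI semantics on $a$ variables.

**Example 2** Let $k=a=2$ and take the interpretation $\{p(1,2),p(2,1)\}$. Chains of every length are satisfied, yet there are only three covers: all pairs, the two edges, and the empty set. In contrast, take disjoint directed cycles of distinct prime lengths, each with one marked node. The pattern "a walk of exactly $j$ steps from $x_1$ ends in a marked node" can be written with two variables. It has a different cover for each $j$ below the product of the primes.

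### 2.2 Frequent Sets

The *support* $\mathrm{supp}(X)$ of a set $X$ of pairs $(i,b)$ is the set of indices $i$ that occur in it. Given a threshold $t\ge1$, a cover $X$ and its patterns are *frequent* if $|\mathrm{supp}(X)|\ge t$. Every subformula of a frequent pattern is frequent.

**Remark 3** This includes key frequency in a single network, as in Warmr (Dehaspe & Toivonen, 2000). For each object $v$ of interest, form an interpretation $I_v$ on the domain of the network. It has one predicate for each way of filling some argument positions of an original predicate with $v$. Patterns over these interpretations are network patterns with an extra variable $x_0$ that is never quantified. Their frequency is the number of objects $v$ for which they can be satisfied with $x_0=v$.

### 2.3 Closures

**Definition 4 (Closure)** The closure of $C\in\mathcal L_{k,a}$ is the set of all $C'\in\mathcal L_{k,a}$ with $\mathrm{covers}(C)\subseteq\mathrm{covers}(C')$. Such a set is called a *closed pattern*.

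The cover of a conjunction is the intersection of the covers, so an implication that holds in the data is not destroyed by adding a conjunct to its premise. Two patterns have the same closure exactly when they have the same cover. A closed pattern is therefore represented by its cover, from which membership in the closure can be tested in polynomial time.

The problem $\mathrm{Closed}(k,a)$ is, given $\mathcal D$ and $t$, to output each frequent cover of $\mathcal L_{k,a}$ exactly once. We write $N$ for their number. An algorithm has *polynomial delay* if the time before the first output, between outputs, and after the last output is polynomial in $n$.

The lower bounds require only the covers as output. The algorithm of Section 3 also gives each cover a name, and a definition of constant size in terms of database predicates and earlier names. Its output is thus a nonrecursive Datalog program. We do not unfold the definitions, since Example 2 shows that this can take exponential space.

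## 3 All $k$ Keys: Polynomial Delay

Throughout this section $a=k$. We first list the covers that meet every interpretation, and then extend the method to an arbitrary threshold.

### 3.1 Projections

Let $U=\mathrm{covers}(\mathit{true})$ and $u=|U|\le n^k$. For $X\subseteq U$ and $V\subseteq[k]$, define the projection
$$X^V=\{(i,b)\in U\mid \text{some }(i,b')\in X\text{ has }b'_j=b_j\text{ for all }j\in V\}.$$
It corresponds to quantifying the variables outside $V$. We call $X$ a *$V$-set* if $X=X^V$. Projection is monotone, and the following properties are immediate.

**(P1)** $X\subseteq X^V$, $\ (X^V)^W=X^{V\cap W}$, and $\mathrm{supp}(X^V)=\mathrm{supp}(X)$.

**(P2)** If $P$ is a $V$-set, then $(X\cap P)^V=X^V\cap P$.

Covers are closed under intersection, projection and exchange of two coordinates. A set is *full* if its support is $[m]$. The only full $\emptyset$-set is $U$. A *face* is a proper subset of $[k]$, and a *complex* is a family of faces closed under subsets. The intersection of an empty family is $U$.

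### 3.2 The Algorithm

We cannot afford to intersect all pairs of covers, because most intersections may be duplicates or may fail to be full. Three devices avoid this.

- A cover on a face leaves one variable unused. This variable lets us encode a suitable pair of such covers as a single output, which pays for intersecting the pair.
- To combine different faces, we descend by steps that preserve the projections chosen so far, in analogy with the prefix preserving extensions of LCM. We abandon a line of descent at its first failure. This still reaches the minimal covers.
- From the minimal covers we ascend, adding one tuple at a time.

The procedure maintains a family $K$ of full covers. For each face $V$ it keeps a directed graph $G_V$ on the $V$-sets of $K$, initially without arcs. For each $V$-set $A\in K$ and each $e\in U$ it keeps a set $\mathrm{up}_V(A,e)$. When $A$ enters $K$, this set is initialized to $A$ if $e\in A$, and to $U$ otherwise.

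To *offer* a set $X$ means to add it to $K$ if it is full and new, and to report $\mathrm{supp}(X)$ as an *exit* if it is not full.

**Common**(input: database $\mathcal D$). Start with $K=\{U\}$ and apply the following rules exhaustively.

1. **Refine.** For $X\in K$, offer $X^V$ for every face $V$, and offer $X\cap\mathrm{covers}(p)$ for every atom $p$ over $x_1,\dots,x_k$.

2. **Meet.** Let $V$ be a face, $W\subset V$ and $j\in V\setminus W$. Let $A\in K$ be a $V$-set and $P\in K$ a $(W\cup\{j\})$-set with $A^W=P^W$. Let $\tau$ exchange coordinate $j$ with the first coordinate $z\notin V$. Offer $A\cap\tau P$ and $A\cap P$. If $A\cap P$ is full, add the arc $A\to A\cap P$ to $G_V$.

3. **Descend.** A *scan* is a triple $(X,\Phi,V)$ of a set $X\in K$, a complex $\Phi$ and a face $V$, such that $X=\bigcap_{W\in\Phi}X^W$. It is initially live. While it is live, for each arc $X^V\to P$ of $G_V$, offer $Y=X\cap P$. If $Y^W\ne X^W$ for some $W\in\Phi$, the scan dies and is never resumed.

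4. **Propagate.** For an arc $A\to B$ of $G_V$ and $e\in U$, replace $\mathrm{up}_V(B,e)$ by $\mathrm{up}_V(B,e)\cap\mathrm{up}_V(A,e)$, and offer the result.

5. **Ascend.** For $X\in K$, a complex $\Phi$ and $e\in U$, offer $\bigcap_{V\in\Phi}\mathrm{up}_V(X^V,e)$.

Refine is applied to $X$ before the other rules, so that the projections of $X$ are in $K$ when they are needed. Each instance of rules 1–3 is executed at most once. An instance of rule 4 or 5 is executed when it becomes available, and again whenever an up value that it reads has changed.

**Lemma 5** *Every offered set is a cover. At every moment, the time spent by* Common *is at most $|K|\cdot\mathrm{poly}(n)$.*

**Proof.** Arcs lead from a set to a subset. Hence Propagate preserves the invariant
$$A\cup\{e\}\subseteq\mathrm{up}_V(A,e)\in K. \tag{1}$$
Every offered set is obtained from members of $K$ and atoms by operations that preserve covers. This proves the first claim.

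Let $s=|K|$ at some moment. We count the executions made so far. Refine makes $O(sn)$ offers.

Consider an execution of Meet and put $Y=A\cap\tau P$. The set $\tau P$ is a $(W\cup\{z\})$-set, and $(\tau P)^W=P^W=A^W$. Since $V\cap(W\cup\{z\})=W$, properties (P1) and (P2) give
$$Y^V=A\cap(\tau P)^W=A,\qquad Y^{W\cup\{z\}}=A^W\cap\tau P=\tau P.$$
So $Y$ is full, it belongs to $K$, and together with $V,W,j$ it determines $A$ and $P$. There are thus $O(s)$ executions of Meet, and $O(s)$ arcs.

In an execution of Descend we have $P\subseteq X^V$, so $Y^V=P$ and $Y\in K$. If the scan survives, then $X=\bigcap_{W\in\Phi}Y^W$, and the execution is determined by $Y,\Phi,V$. There are $O(s)$ scans and each dies at most once. So Descend is executed $O(s)$ times.

An up value only shrinks, so it changes at most $u$ times. Propagate and Ascend each have $O(su)$ instances, and each instance reads a constant number of values. They are therefore executed $O(su^2)$ times.

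It remains to find the instances without searching. Store sets as bit vectors in tries, and discard duplicate arcs. Keep a queue of events: new members of $K$, new arcs and changed up values. For Meet, keep a list of the sets $A$ and a list of the sets $P$ for each value of $(V,W,j,A^W)$. For Descend, keep a list of live scans and a list of outgoing arcs for each value of $(V,X^V)$. When an item is taken from the queue, append it to its lists, pair it with the entries of the opposite lists, and execute each resulting instance at once. A scan that dies is removed and paired no further. For the last two rules, each up value has a list of the instances that read it. Every step along a list is then an execution, and every event is created by an execution or by the initialization. Each execution takes polynomial time. ■

In particular the procedure terminates.

### 3.3 Completeness

We now consider the state at termination. Call a set *settled* if it belongs to $K$ or its support is contained in an exit. A full set is settled only if it is in $K$. If a settled set is not full, then all its subsets are settled.

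**Lemma 6** *Let $W\subseteq V$ be faces, let $A\in K$ be a $V$-set and let $P\in K$ be a $W$-set. Then $A\cap P$ is settled. If it is full, it is reachable from $A$ in $G_V$.*

**Proof.** Use induction on $|W|$. If $W=\emptyset$, then $P=U$ and there is nothing to prove. Otherwise pick $j\in W$, put $W'=W\setminus\{j\}$, and define
$$A'=A\cap P^{W'},\qquad P'=P\cap A^{W'}.$$
Both projections are in $K$ by Refine. The induction hypothesis, applied to $W'\subseteq V$ and to $W'\subseteq W$, shows that $A'$ and $P'$ are settled. Both contain $A\cap P$, so we are done if either is not full.

Otherwise both are in $K$, and $A'$ is reachable from $A$. By (P2),
$$(A')^{W'}=A^{W'}\cap P^{W'}=(P')^{W'}.$$
Hence Meet applies to the $V$-set $A'$ and the $W$-set $P'$. It offers $A'\cap P'=A\cap P$, and it adds the arc $A'\to A\cap P$ if this set is full. ■

In particular, if $A\subseteq Q$ are $V$-sets in $K$, then $A$ is reachable from $Q$. The up values decrease along arcs, and $\mathrm{up}_V(Q,e)\subseteq Q$ for $e\in Q$. Therefore
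$$\mathrm{up}_V(A,e)\subseteq Q\quad\text{whenever }A\cup\{e\}\subseteq Q. \tag{2}$$

For a complex $\Phi$, a *$\Phi$-intersection* is a set $\bigcap_{V\in\Phi}P_V$ in which each $P_V$ is a $V$-set in $K$. The next lemma is the main step.

**Lemma 7** *Every full $\Phi$-intersection belongs to $K$.*

**Proof.** Use induction on $|\Phi|$. If $\Phi\subseteq\{\emptyset\}$, the only such set is $U$. Otherwise let $T=\bigcap_{V\in\Phi}P_V$ be full. We proceed in three steps.

*Projections.* We claim that $T^V\in K$ for all $V\in\Phi$. If $V$ is maximal in $\Phi$, then $T=T'\cap P_V$, where $T'$ is a full $(\Phi\setminus\{V\})$-intersection. By induction $T'\in K$. Then $T^V=(T')^V\cap P_V$ is in $K$ by Refine and Lemma 6. For the other faces, project further and use Refine. The claim holds for every full $\Phi$-intersection, since $T$ was arbitrary.

*Descent.* Choose a full $\Phi$-intersection $Z\subseteq T$ that is minimal under inclusion. Each $Z^W$, $W\in\Phi$, is in $K$. It contains $Z$ and is contained in the $W$-set used to define $Z$. Hence $Z=\bigcap_{W\in\Phi}Z^W$.

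Moreover, $Z^W$ is minimal among the $W$-sets of $K$. Indeed, suppose that $P\subsetneq Z^W$ is a $W$-set in $K$. Then $Z\cap P$ is a $\Phi$-intersection with $(Z\cap P)^W=P$. It is thus full and strictly smaller than $Z$, a contradiction.

Fix a maximal face $V\in\Phi$, which is non-empty. Put $\Phi'=\Phi\setminus\{V\}$ and $X=\bigcap_{W\in\Phi'}Z^W$. By induction $X\in K$. For $W\in\Phi'$ we have $Z\subseteq X\subseteq Z^W$, and so $X^W=Z^W$. Thus $(X,\Phi',V)$ is a scan.

This scan never dies. Any set $Y\subseteq X$ that it offers is in $K$, by the proof of Lemma 5. So for $W\in\Phi'$ the set $Y^W$ is a $W$-set of $K$ contained in $Z^W$, and minimality gives $Y^W=Z^W=X^W$.

Now pick $j\in V$ and put $W=V\setminus\{j\}\in\Phi'$. The sets $X^V$ and $Z^V$ have the same projection to $W$, and $Z^V\subseteq X^V$. Hence Meet creates the arc $X^V\to Z^V$. The scan follows this arc and offers $X\cap Z^V=Z$. So $Z\in K$.

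*Ascent.* We now know that $K$ contains a subset of $T$. Let $X$ be a maximal one, and suppose that $e\in T\setminus X$. Ascend offers $Y=\bigcap_{V\in\Phi}\mathrm{up}_V(X^V,e)$. By (1), $Y\supseteq X\cup\{e\}$, so $Y$ is full and belongs to $K$. Since $X^V\cup\{e\}\subseteq P_V$ for each $V$, (2) gives $Y\subseteq T$. This contradicts the choice of $X$. Hence $T=X\in K$. ■

**Lemma 8** *Every cover is settled.*

**Proof.** Use induction on the length of the pattern $C$. Write $C$ as a conjunction of patterns of the form $\exists x_j\,C'$, followed by atoms. Each $\mathrm{covers}(C')$ is settled by induction. If one of them is not full, its support contains that of $\mathrm{covers}(C)$, and we are done. Otherwise Refine shows that the covers $P_1,\dots,P_r$ of the quantified conjuncts are in $K$. Each of them is a $V$-set for some face $V$.

Put $X_i=P_1\cap\dots\cap P_i$. If $X_i$ is full, it is a $\Phi$-intersection for the complex of all faces. To see this, merge the sets that belong to the same face by Lemma 6, and use $U$ for the faces that do not occur. So $X_i\in K$ by Lemma 7.

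Suppose that some $X_i$ is not full. Take the first such $i$, and let $P_i$ be a $V$-set. Then $X_{i-1}\in K$, where $X_0=U$. By (P1) and (P2), $X_i$ has the same support as $X_{i-1}^V\cap P_i$. By Lemma 6 this support lies in an exit, so $\mathrm{covers}(C)$ is settled.

Otherwise $X_r\in K$. Refine then adds the atoms of $C$ one at a time, until it reaches $\mathrm{covers}(C)$ or reports an exit that contains its support. ■

### 3.4 Arbitrary Thresholds

For $S\subseteq[m]$, let $\mathcal D_S$ consist of the interpretations with indices in $S$, and let $U_S$ be the corresponding part of $U$.

```
MineClosed(input: database D, threshold t)
1  if t > m then return
2  table ← { [m] }
3  while the table contains an unprocessed set S
4      run Common(D_S), and during the run
5          output each set when it enters K
6          add each new exit of size at least t to the table
```

**Theorem 9** *For fixed $k$ and predicates of bounded arity, $\mathrm{Closed}(k,k)$ can be solved with polynomial delay. Each cover can be output together with a definition of constant size over earlier outputs.*

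**Proof.** We first check that $U_S$ is a cover of $\mathcal D$ for every $S$ in the table. This holds for $S=[m]$. If it holds for $S$, then every cover of $\mathcal D_S$ is a cover of $\mathcal D$, by intersection with $U_S$. An exit $S'$ of this run is the support of such a cover $X$, and $U_{S'}=X^\emptyset$. So every output is a frequent cover. The rule that first offers it supplies its definition; for $U_{S'}$ we quantify all variables in the expression that reported $S'$.

The run for $S$ outputs only sets with support $S$, so no set is output twice.

Let $X$ be a frequent cover, and let $S$ be a minimal set in the table containing $\mathrm{supp}(X)$. Then $X$ is a cover of $\mathcal D_S$, and it is settled in the run for $S$ by Lemma 8. If its support were contained in an exit, that exit would be a smaller set in the table. Hence $X$ is output.

Every run starts by outputting $U_S$. By Lemma 5 there is thus a polynomial $p$ such that, at every moment after initialization, the elapsed time is at most $p(n)$ times the number of sets found. Put the sets in a queue and release one every $p(n)$ steps, emptying the queue at the end. This standard device (Capelli & Strozecki, 2019) gives polynomial delay and preserves the order. ■

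## 4 One Key Less: the Exponent $k-1$

With $a=k-1$, the spare variable is no longer visible in the output. We show that saturation is then optimal for $k\ge3$.

### 4.1 Saturation

We identify the covers of $\mathcal L_{k,k-1}$ with the $k$-ary covers of patterns in which $x_k$ is not free, and use the projections of Section 3.1. Let $\tau_j$ exchange coordinates $j$ and $k$.

**Proposition 10** *If the number of predicates of arity at least $k$ is bounded, then $\mathrm{Closed}(k,k-1)$ can be solved in time $N^{\max(2,k-1)}\mathrm{poly}(n)$.*

**Proof.** Start with $U$ and the covers of the atoms over $x_1,\dots,x_{k-1}$. Close this family under binary intersection and under the operations
$$(A_1,\dots,A_{k-1})\ \mapsto\ (G\cap\tau_1A_1\cap\dots\cap\tau_{k-1}A_{k-1})^{[k-1]}, \tag{3}$$
keeping only frequent sets. Here $G$ ranges over the intersections of covers of atoms that contain all $k$ variables. There are constantly many choices of $G$. Trying each tuple of arguments once gives the time bound, and every set produced is a cover.

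For completeness, use induction on the length of a frequent pattern $C$ in which $x_k$ is not free. Atoms and conjunctions are clear. If $C=\exists x_l\,C'$, we may assume $l=k$, by exchanging $x_l$ and $x_k$ throughout. Each conjunct of $C'$ is either an atom containing all $k$ variables, or a pattern in which some $x_j$ is not free. Group the conjuncts accordingly, so that
$$\mathrm{covers}(C')=G\cap\tau_1A_1\cap\dots\cap\tau_{k-1}A_{k-1}\cap A_k.$$
Each $A_j$ is the cover of a shorter frequent pattern in which $x_k$ is not free. Then $\mathrm{covers}(C)$ is the intersection of $A_k$ with the result of (3), and that result is frequent. ■

### 4.2 The Lower Bound

SETH states that for each $\delta>0$ there is a $c$ such that satisfiability of $c$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$ (Impagliazzo & Paturi, 2001; Impagliazzo et al., 2001). As in Williams (2005), we split the variables into blocks. The new difficulty is to ensure that the keys can reveal an assignment to only one block at a time.

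Put $w=k-1\ge2$, fix integers $c$ and $r$, and let $\varphi$ be a $c$-CNF formula on $\nu$ variables. After padding, split the variables into $wr$ groups of equal size, indexed by $(i,s)\in[w]\times[r]$. Each group has $M=2^{\lceil\nu/(wr)\rceil}$ possible values. Constants in this subsection may depend on $w$, $r$ and $c$.

A *choice* is a triple $\lambda=(i,s,v)$, where $v$ is a value for group $(i,s)$. A *partial assignment* gives values to some of the groups. It *agrees* with $(i,s,v)$ unless it gives group $(i,s)$ a value other than $v$.

Let $H=\{0\}\cup([w]\times[r])$. Let $Y_0$ consist of the partial assignments to at most $c$ groups that falsify a clause. Let $Y_{(i,s)}$ consist of the $M$ partial assignments to group $(i,s)$ alone. We treat the sets $Y_h$, $h\in H$, as disjoint.

The database is a single network with the following sorts of objects.

- For $j\in[w]$, the sort $Z_j$ contains the *guards* $z_j^h$, $h\in H$, and one more object $z_j^*$.
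- The sort $Y$ contains all the sets $Y_h$ and a *joker* $y^{(j)}$ for each $j\in[w]$.
- For $i\in[w]$, the sort $P_i$ contains the choices $(i,s,v)$, one *blank* object, and a joker $p_i^{(j)}$ for each $j\ne i$.

For each choice $\lambda\in P_i$ there is a unary *label*, true of $\lambda$ and of the jokers of $P_i$. The binary predicates are as follows.

- $E_i\subseteq P_i\times Y$ contains all pairs except those of a choice and a partial assignment that disagree.
- $F_{ij}\subseteq P_i\times Z_j$, for $j\ne i$, contains all pairs except $(p_i^{(j)},z_j^h)$, $h\in H$.
- $F_j\subseteq Y\times Z_j$ contains all pairs except $(y^{(j)},z_j^h)$, $h\in H$, and except $(y,z_j^h)$ with $y\in Y_{h'}$ and $h'\ne h$.

The network has size $n=O(M^{c+2})$ and can be built in time polynomial in $n$ and $|\varphi|$. Write $z^h=(z_1^h,\dots,z_w^h)$. Call a pattern *separating* if it holds at $z^h$ for every $h\ne0$ and fails at $z^0$.

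In analyzing a pattern we rename its quantified variables apart. If it is satisfiable in the network, each variable that occurs in an atom has a unique sort.

**Lemma 11** *If $\varphi$ is satisfiable, then $\mathcal L_{k,w}$ contains a separating pattern. If $\varphi$ is unsatisfiable, then $\mathcal L_{\infty,w}$ contains none.*

**Proof.** Let $\Lambda$ be the set of choices made by a satisfying assignment. Consider
$$\exists x_k\Big(\bigwedge_{j\in[w]}F_j(x_k,x_j)\ \wedge\bigwedge_{\lambda=(i,s,v)\in\Lambda}\exists x_i\big(\mathrm{label}_\lambda(x_i)\wedge E_i(x_i,x_k)\wedge\bigwedge_{j\ne i}F_{ij}(x_i,x_j)\big)\Big).$$
At $z^h$ the guards exclude all jokers and force $x_k\in Y_h$. So the pattern holds if and only if some element of $Y_h$ agrees with all of $\Lambda$. This is the case exactly for $h\ne0$.

Now let $\varphi$ be unsatisfiable, and let $C$ hold at every $z^h$ with $h\ne0$. We satisfy $C$ at $z^0$. Map each quantified variable of sort $Z_j$ to $z_j^*$. If a quantified variable of sort $Y$ is not joined by an atom to some key $x_j$, map it to $y^{(j)}$. If a quantified variable of sort $P_i$ is not joined to some key $x_j$ with $j\ne i$, map it to $p_i^{(j)}$. All atoms containing these variables are now true, whatever values of the right sorts the other variables receive.

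Call the remaining quantified variables *guarded*. They cannot be jokers when the keys are $z^h$. A guarded variable of sort $P_i$ therefore has at most one label. Map it to the corresponding choice, or to the blank if it has no label.

For a guarded variable $y$ of sort $Y$, let $\Lambda$ be the set of choices just given to its guarded neighbors. Since $C$ holds at $z^{(i,s)}$, some element of $Y_{(i,s)}$ agrees with all of $\Lambda$. So $\Lambda$ contains at most one choice for each group. Extend $\Lambda$ to a total assignment. This assignment falsifies a clause, and its restriction to the groups meeting that clause is an element of $Y_0$ that agrees with all of $\Lambda$. Map $y$ to this element. All atoms are now satisfied. ■

**Lemma 12** *The patterns of $\mathcal L_{\infty,w}$ have $O(M^{r+w})$ distinct covers in this network.*

**Proof.** Consider a pattern with a non-empty cover. There are constantly many ways of giving each key a sort, or no sort if it occurs in no atom. Fix one of them. If every $Z_j$ is the sort of some key, the cover is a subset of a fixed set of $(|H|+1)^w$ tuples. This gives $O(1)$ covers.

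Otherwise fix $i$ such that no key has sort $Z_i$. Map the quantified variables of sorts $Z_j$, $Y$ and $P_{i'}$ with $i'\ne i$ to $z_j^*$, $y^{(i)}$ and $p_{i'}^{(i)}$, respectively. This satisfies every atom that contains one of them. We may thus delete these atoms, while retaining the sorts of the other variables.

The remaining quantified variables have sort $P_i$, and no atom joins two of them. So what is left consists of atoms on the keys and of *stars*. A star has one quantified variable, some labels on it, and some binary atoms joining it to keys.

Any two or more distinct labels of one sort define the same set, namely its jokers. Hence the atoms on the keys have $O(M^w)$ inequivalent conjunctions. For the same reason, the stars with no label or with several labels have $O(1)$ inequivalent conjunctions.

Consider a star with exactly one label $\lambda$. If, for some $j\ne i$, it is not joined to a key of sort $Z_j$, a joker satisfies it. If it is not joined to a key of sort $Y$, then $\lambda$ satisfies it. In the remaining case it is joined to all $w$ keys, of which one key $x$ has sort $Y$ and the others have the sorts $Z_j$, $j\ne i$. The star is then equivalent to $\gamma\vee E_i(\lambda,x)$, where $\gamma$ says that one of the other keys has the value $z_j^*$ of its sort.

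A conjunction of such stars, for $\lambda$ in a set $\Lambda$, is equivalent to $\gamma\vee\bigwedge_{\lambda\in\Lambda}E_i(\lambda,x)$. A partial assignment agrees with two different choices for a group exactly when it leaves the group unassigned. For each $s\in[r]$ it therefore matters only whether $\Lambda$ has no choice, one particular choice, or several choices for $(i,s)$. This gives at most $(M+2)^r$ possibilities. Multiplying the bounds proves the lemma. ■

**Theorem 13** *Fix $k\ge3$. If the number of predicates of arity at least $k$ is bounded, $\mathrm{Closed}(k,k-1)$ can be solved in time $N^{k-1}\mathrm{poly}(n)$. Under SETH it cannot be solved in time $N^{k-1-\varepsilon}\mathrm{poly}(n)$ for any $\varepsilon>0$. The lower bound holds for a single labeled graph with $t=1$, and for every language between $\mathcal L_{k,k-1}$ and $\mathcal L_{\infty,k-1}$.*

**Proof.** The upper bound is Proposition 10. Suppose that an algorithm runs in time $O(N^{w-\varepsilon}n^d)$. We may assume that $\varepsilon<1$, and that $d$ is large enough to account for building the network. By Lemma 11, its output decides whether $\varphi$ is satisfiable. By Lemma 12, the time taken is
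$$O\big(M^{(r+w)(w-\varepsilon)+d(c+2)}\big)=O(2^{\alpha\nu}),\qquad \alpha=1-\frac{\varepsilon}{w}+\frac{w^2+d(c+2)}{wr}.$$
For each $c$, choose $r$ so that the last term is at most $\varepsilon/(2w)$. Then $\alpha\le1-\varepsilon/(2w)$ for every $c$, which contradicts SETH. ■

### 4.3 Two Variables

For $k=2$, Proposition 10 gives the exponent 2. Without a frequency threshold we can reach the exponent $k-1=1$.

**Proposition 14** *If $t=1$ and the number of predicates of arity at least 2 is bounded, then $\mathrm{Closed}(2,1)$ can be solved with polynomial delay.*

**Proof.** The operations (3) are now unary. It thus suffices to keep a growing family $K$ of non-empty covers closed under non-empty intersection, in time $|K|\,\mathrm{poly}(n)$. The queue of Theorem 9 then gives polynomial delay.

Identify the set of all pairs $(i,b)$ with $[u]$, and start with $[u]\in K$. A *prefix* is a set $X\cap[i]$ with $X\in K$ and $0\le i\le u$. For each prefix $Y$ and each $e\in[u]$, keep an entry $\mathrm{up}(Y,e)$, initially $[u]$. Enforce the following inclusions by intersecting the left side with the right side and adding the result to $K$.

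(a) $\mathrm{up}(X\cap[i],e)\subseteq X$, for $e\in X\in K$ and every $i$.

(b) $\mathrm{up}(Y,e)\subseteq\mathrm{up}(\mathrm{up}(Y,f)\cap[i],\,e)$, for $Y\cup\{f\}\subseteq[i]$ and every $e$.

(c) $\mathrm{up}(Y,e)\subseteq\mathrm{up}(\mathrm{up}(Y\setminus\{i\},e)\cap[i-1],\,i)$, for $e<i=\max Y$.

Each right side contains $Y\cup\{e\}$, where $Y$ is the prefix on the left. So $Y\cup\{e\}\subseteq\mathrm{up}(Y,e)\in K$ is an invariant.

There are $O(|K|u^4)$ inclusions. The inner entry on a right side changes at most u times, and each of its values selects an outer entry that also changes at most $u$ times. If each entry lists the inclusions that read it, each inclusion is therefore enforced $O(u^2)$ times. This gives the time bound.

At termination we claim that $\mathrm{up}(Y,e)\subseteq X$ whenever $Y\cup\{e\}\subseteq X\in K$. We prove this for $Y\subseteq[i]$ by induction on $i$, and for fixed $i$ by downward induction on $|Y|$. If $Y=X\cap[i]$, use (a). Otherwise pick $f\in(X\cap[i])\setminus Y$. Then $\mathrm{up}(Y,f)\subseteq X$. If $i\notin Y$, this is the hypothesis for $i-1$. If $i\in Y$, it follows from (c) and two uses of that hypothesis. Now $Z=\mathrm{up}(Y,f)\cap[i]$ is a prefix with $Y\subsetneq Z\subseteq X$. So $\mathrm{up}(Z,e)\subseteq X$, and (b) proves the claim.

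Finally, let $A,B\in K$, and let $Y$ be a maximal member of $K\cup\{\emptyset\}$ contained in $A\cap B$. If there were an $e\in(A\cap B)\setminus Y$, then $\mathrm{up}(Y,e)$ would be a larger one. Hence $A\cap B=Y$. ■

## 5 Fewer Keys: Unconditional Hardness

When two variables are invisible in the output, they can carry out a long computation that produces few closed patterns. We first encode a computation in a product of graphs. The use of products follows the hardness proofs for query definability (Willard, 2010; ten Cate & Dalmau, 2015; Barceló & Romero, 2017). The appeal to the time hierarchy follows Swernofsky and Wehar (2015), who treated intersections of automata. We give a direct construction.

### 5.1 Computations in a Product

A *sentence* is a pattern without free variables.

**Lemma 15** *Let $\mathcal M$ be a deterministic one-tape Turing machine. Suppose that we are given an input of length $\ell$ and integers $B\ge2$, $d\ge1$, such that $T=B^d\ge\ell+3$ and $\mathcal M$ halts on this input within $T-3$ steps. We can construct undirected graphs $I_0,\dots,I_{2d}$, with loops allowed and at most one label per node, such that:*

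*(1) if $\mathcal M$ accepts, some sentence of $\mathcal L_2$ is true in $I_1,\dots,I_{2d}$ and false in $I_0$;*

*(2) if $\mathcal M$ rejects, every sentence of $\mathcal L_\infty$ that is true in $I_1,\dots,I_{2d}$ is true in $I_0$.*

*The construction takes time $O((\ell+B+d)^{c_0})$, where $c_0$ is an absolute constant and only the hidden factor depends on $\mathcal M$.*

**Proof.** Assume as usual that the tape is one-way infinite and that a halting configuration repeats. Consider the computation table, with *cells* $(r,p)$ for $0\le r,p<T$. Row 0 holds the initial configuration, and columns 0 and $T-1$ hold a border symbol. Every other entry is a fixed function $\delta$ of the entries at $(r-1,p+e)$, $e\in\{-1,0,1\}$. The machine accepts if and only if some entry contains the accepting state.

Write a cell as a vector of $2d$ digits in base $B$. A *box* is a product of $2d$ sets of digits. A *box relation* is a product of $2d$ binary relations on digits. Any interval of numbers is a union of at most $2d$ products of digit sets. So row 0 and the border columns are a union of $O(\ell+d)$ boxes, on each of which the entry is a known constant. Call such a box, together with its constant, an *axiom*.

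For each $e$, the relation between $(r,p)$ and $(r-1,p+e)$ is a union of at most $d^2$ box relations, according to the positions where the carries stop. Call each of these a *move* with direction $e$.

A *label* $\lambda$ consists of a level in $\mathbb Z_3$, a move and a reason. The reason is either an axiom or a triple $(\sigma_{-1},\sigma_0,\sigma_1)$ of table symbols. The *value* of $\lambda$ is the constant of the axiom, or $\delta(\sigma_{-1},\sigma_0,\sigma_1)$, respectively. A label is *accepting* if its value contains the accepting state.

A label with an axiom has no *demands*. A label with a triple has three demands. Its demand for $e$ is the set of labels at the next level whose move has direction $e$ and whose value is $\sigma_e$.

For $j\in[2d]$, the graph $I_j$ has a node $(\lambda,b)$ with label $\lambda$ for every digit $b$. If the reason of $\lambda$ is an axiom, we restrict $b$ to the $j$th factor of its box. When $\lambda'$ is at the level after $\lambda$, we join $(\lambda,b)$ and $(\lambda',b')$ if $(b,b')$ is in the $j$th factor of the move of $\lambda'$.

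Let $\Pi$ be the direct product of $I_1,\dots,I_{2d}$. A sentence is true in $\Pi$ exactly when it is true in every factor. The labeled nodes of $\Pi$ are the pairs $(\lambda,q)$ with $q$ a cell, lying in the box of $\lambda$ if its reason is an axiom. When $\lambda'$ is at the level after $\lambda$, the nodes $(\lambda,q)$ and $(\lambda',q')$ are adjacent exactly if $(q,q')$ belongs to the move of $\lambda'$.

Define *winning* nodes inductively: a labeled node wins if, for each demand $S$ of its label, it has a winning neighbor with label in $S$. By induction on this definition, if $(\lambda,q)$ wins then the value of $\lambda$ is the entry at $q$. Conversely, by induction on the row of $q$, for every cell $q$, level and move there is a reason that makes the resulting node win. Take an axiom containing $q$ if there is one, and the true triple of predecessor entries otherwise. Hence $\mathcal M$ accepts if and only if some node with an accepting label wins.

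The graph $I_0$ has a node $(\lambda,S)$ for each demand $S$ of each label $\lambda$, and a node $(\lambda,\top)$ for each non-accepting $\lambda$. These nodes carry the label $\lambda$. There is also one unlabeled node. All pairs of nodes, including loops, are edges, except that $(\lambda,S)$ and $(\lambda',\top)$ are not adjacent when $\lambda'\in S$.

Suppose that $\mathcal M$ rejects. Map the unlabeled nodes of $\Pi$ to the unlabeled node of $I_0$. Map a winning node with label $\lambda$ to $(\lambda,\top)$. Map any other node with label $\lambda$ to $(\lambda,S)$, where $S$ is a demand that it fails. This is a homomorphism from $\Pi$ to $I_0$, which proves (2).

For a winning node $v$ with label $\lambda$, define inductively
$$C_v(x)=\lambda(x)\wedge\bigwedge_S\exists y\,\big(\mathrm{edge}(x,y)\wedge C_{v_S}(y)\big),$$
where $S$ ranges over the demands of $\lambda$ and $v_S$ is the earlier winning neighbor that meets $S$. Two variables suffice, used alternately. The pattern holds at $v$. By induction, it holds at no node of $I_0$ other than $(\lambda,\top)$: the node $(\lambda,S)$ would need a neighbor $(\lambda',\top)$ with $\lambda'\in S$. If $\lambda$ is accepting, then $(\lambda,\top)$ does not exist, and $\exists x\,C_v$ proves (1).

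There are $O(d^2(\ell+d))$ labels, which gives the time bound. ■

### 5.2 Time and Memory

**Theorem 16** *Fix $k\ge2$ and $0\le a\le k-2$. No deterministic algorithm solves $\mathrm{Closed}(k,a)$ in time $(N+n)^{O(1)}$. This holds for $t=1$ and undirected graphs with loops and node labels, for a single such graph if $a\ge1$, and for every language between $\mathcal L_{k,a}$ and $\mathcal L_{\infty,a}$.*

**Proof.** Let $\mathcal M$ decide a language in P. Apply Lemma 15 with $B=\ell+3$ and a sufficiently large constant $d$. We construct a database with $N=O(n^a)$ whose covers reveal whether $\mathcal M$ accepts.

For $a=0$, use $(I_0,\dots,I_{2d})$. There are at most $2^{2d+1}$ covers, and $\mathcal M$ accepts exactly if one of them has support $[2d]$.

For $a\ge1$, take the disjoint union of $I_0,\dots,I_{2d}$. For $j\in[a]$ and $0\le h\le2d$, add an unlabeled guard $z_j^h$ adjacent to all nodes of $I_h$. For $j\in[a]$, add a joker $*_j$ that carries every label. It is adjacent to all nodes, including itself, except $z_j^0,\dots,z_j^{2d}$. Write $z^h=(z_1^h,\dots,z_a^h)$. We claim that $\mathcal M$ accepts exactly if some pattern holds at $z^1,\dots,z^{2d}$ and fails at $z^0$.

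Suppose that $\mathcal M$ accepts. Write the sentence of Lemma 15(1) with the variables $x_{a+1},x_{a+2}$, and require each quantified variable to be adjacent to all keys. The common neighbors of $z_1^h,\dots,z_a^h$ are exactly the nodes of $I_h$. So this pattern of $\mathcal L_{k,a}$ has the required property.

Suppose that $\mathcal M$ rejects, and let $C$ hold at $z^1,\dots,z^{2d}$. Rename its quantified variables apart. No atom of $C$ contains only keys, since such an atom is false at $z^1$. The quantified variables adjacent to all keys induce a sentence that is true in $I_1,\dots,I_{2d}$, and hence in $I_0$. Map them into $I_0$ accordingly. Map every other quantified variable to a joker $*_j$ such that the variable is not adjacent to $x_j$. This satisfies $C$ at $z^0$, and proves the claim.

We next count covers. At most $a!\,(2d+1)^a$ tuples contain a guard for every index $j\in[a]$. At any other tuple, all quantified variables can be mapped to one joker, so the truth of a pattern depends only on its atoms on the keys. Only the jokers carry several labels, so these atoms have $O(n^a)$ inequivalent conjunctions. Since $d$ is constant, $N=O(n^a)$.

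An algorithm with run time $(N+n)^c$ would now decide the language of $\mathcal M$ in time $O(\ell^{c'})$, where $c'$ depends only on $c$, $a$ and $c_0$. Turing machines simulate RAMs with a fixed polynomial overhead. All of P would thus be decidable in one fixed polynomial time bound, contradicting the time hierarchy theorem (Hartmanis & Stearns, 1965). ■

In the next theorem the output is write-only and does not count as memory.

**Theorem 17** *Fix $k\ge2$ and $0\le a\le k$. The covers in $\mathrm{Closed}(k,a)$ can be listed in polynomial memory if and only if PSPACE = EXPTIME. The "only if" direction holds for every language between $\mathcal L_{k,a}$ and $\mathcal L_{\infty,a}$.*

**Proof.** Let $\mathcal M$ decide a language in EXPTIME. Apply Lemma 15 with $B=2$ and $d$ polynomial in $\ell$, and mine $(I_0,\dots,I_{2d})$ with $t=1$. A pattern has the same support as the sentence obtained by quantifying its keys. So $\mathcal M$ accepts exactly if some cover has support $[2d]$. This can be checked as the outputs appear, which puts the language in PSPACE.

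Conversely, saturating the $k$-ary covers of the atoms under intersection and projection produces at most $2^{n^k}$ sets. Whether a given set is a cover can thus be decided in EXPTIME. If this class equals PSPACE, we can test all sets in turn in polynomial memory. ■

**Remark 18** With $a=0$ and $k=\infty$, Theorems 16 and 17 concern the LI-θ closed patterns of Garriga et al. (2013). Their patterns may contain constants. This makes no difference if the graphs $I_h$ have disjoint domains, since a pattern with a constant then holds in at most one of them. So the cost of this setting is not due only to writing out least general generalizations. Even the supports of the closed patterns cannot be listed in time polynomial in their number and the input.

## 6 Discussion

Table 1 summarizes how the number of keys determines the cost of mining closed patterns of bounded treewidth.

| Keys | Upper bound | Lower bound |
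|---|---|---|
| $a=k$ | Polynomial delay for every threshold | $N$ outputs are required |
| $a=k-1$, $k\ge3$ | $N^{k-1}\mathrm{poly}(n)$ † | No $N^{k-1-\varepsilon}\mathrm{poly}(n)$, under SETH |
| $a=1$, $k=2$ | Polynomial delay for $t=1$; $N^2\mathrm{poly}(n)$ for every threshold † | $N$ outputs are required |
| $a\le k-2$ | Exponential time, by saturation | No $(N+n)^{O(1)}$, unconditionally |

*Table 1: Results for fixed $k\ge2$ and bounded arity. Bounds marked † assume a bounded number of predicates of arity at least $k$. In every row, polynomial memory is possible if and only if PSPACE = EXPTIME.*

The first row gives a semantics of the kind sought by Garriga et al. (2013). It uses exact answers, has unique closures, treats collections of graphs and single networks together, and needs no depth bound. It keeps the linear run time of LCM. The other guarantee of LCM, polynomial memory, is lost unless PSPACE = EXPTIME, and this is already so for tree-shaped patterns.

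The classification is incomplete in one place. For $k=2$ and $a=1$ with an arbitrary threshold, we know only that the optimal exponent of $N$ lies between 1 and 2. Our results also do not cover the projected frequency of Bringmann and Nijssen (2008), which is not determined by the answers on the keys. Finally, the analysis is theoretical. The procedure Common ranges over all complexes, so its constant factor is doubly exponential in $k$, and we have not evaluated it experimentally.
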